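# The Exact Limit of Skew Acceleration for Parallel Langevin Chains

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parallel Langevin chains can be coupled through a constant skew-symmetric matrix without changing their stationary distribution. The coupling is known to help, but beyond the plane the best acceleration it can give has been known only for Gaussian targets. We determine it for almost every potential, convex or not. For $N\ge2$ chains in dimension $d\ge3$ with $Nd$ even, the infimum of the relaxation time over all constant skew matrices is exactly $1/\Lambda_N$. Here $\Lambda_N$ is the Poincaré constant of the functions that are locally functions of the total energy. One family of tridiagonal matrices, independent of the target, approaches this infimum. As $N\to\infty$, $\Lambda_N$ tends to the Fisher information of the target divided by its varentropy (at unit temperature). At inverse temperature $\beta$, order $\beta$ chains are necessary and sufficient to remove the energy barriers from the rate. The proof makes no ergodicity hypothesis. It shows instead that passage through resonances destroys all other conserved quantities of bounded Dirichlet energy.

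**Keywords:** Langevin dynamics; non-reversible dynamics; ensemble sampling; Poincaré constant; passage through resonance

## 1. Introduction

Langevin dynamics (LD) samples from $\pi\propto e^{-\beta U}$ by adding noise to the gradient flow of $U$. Multiplying the gradient by $I+J$, with $J$ skew-symmetric, preserves $\pi$ and never decreases the spectral gap [1,2]. Futami, Iwata, Ueda and Sato [3], building on [4], use such a matrix to couple $N$ parallel chains. They raise three questions: how to select $J$, how large the acceleration is, and how to avoid storing a large matrix.

For a Gaussian target with Hessian $H$, the best spectral gap is $\operatorname{Tr}H/d$ [1,5]. The optimal matrix is built from $H$.

For other targets, the rate under a strong skew drift is governed by the eigenfunctions of the Hamiltonian flow $\dot x=-J\nabla U(x)$, including its conserved quantities [6,7]. The energy is always conserved, so the best one can hope for is a diffusion across energy levels [8]. Reaching it appears to require a flow that is ergodic on its energy levels. Such ergodicity is rarely provable, and it fails for generic Hamiltonians [9].

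We show that this best case is nevertheless approached once there are two chains.

**Contribution 1:** We find the optimal relaxation time over all constant skew matrices for each fixed number of chains (Theorems 1 and 2). The matrices that approach it are tridiagonal, are specified by two numbers, and have the same pattern for every target. The result needs a non-degeneracy condition, which holds with probability one after an arbitrarily small random perturbation of any analytic potential (Theorem 3).

**Contribution 2:** We determine how the optimum depends on the number of chains. It converges to $\mathbb E_\pi[\Delta U]/\operatorname{Var}_\pi(\beta U)$ (Theorem 4). At low temperature, $o(\beta)$ chains leave the Arrhenius exponent intact. In contrast, $C\beta$ chains reach twice the optimal rate of the Gaussian approximation at the global minimum (Theorem 5).

All results concern continuous time. They do not bound the cost of a discretization.

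**Notations:** $|\cdot|$ is the Euclidean norm. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the stationary measure unless stated otherwise. The imaginary unit is $\mathrm i$. Vector fields are identified with first-order differential operators.

## 2. Preliminaries

### 2.1. Skew Parallel LD

As in [3], the potential is smooth and dissipative.

**Assumption 1.** *$U\in C^\infty(\mathbb R^d)$, $\|\nabla^2U\|\le M$, and $x\cdot\nabla U(x)\ge m|x|^2-b_0$ for some $m>0$ and $b_0\ge0$. We normalize $\min U=0$.*

Write $X=(x^{(1)},\dots,x^{(N)})$, $W(X)=\sum_iU(x^{(i)})$ and $\Pi=\pi^{\otimes N}$. For a real skew matrix $J$ of size $Nd$, skew parallel LD (S-PLD) is

$$dX_t=-(I+J)\nabla W(X_t)\,dt+\sqrt{2/\beta}\,dB_t. \tag{1}$$

Its generator is $\mathcal L_J=\mathcal L_0+A_J$, where $\mathcal L_0=\beta^{-1}\Delta-\nabla W\cdot\nabla$ and $A_J=-(J\nabla W)\cdot\nabla$. The Dirichlet form is $\mathcal E(f)=\beta^{-1}\int|\nabla f|^2d\Pi$, with domain $H^1(\Pi)$. Integration by parts gives

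$$\langle A_Jf,h\rangle=-\beta^{-1}\int\nabla f\cdot J\nabla\bar h\,d\Pi. \tag{2}$$

Thus $A_J$ is antisymmetric, and $\mathcal L_J$ generates an analytic contraction semigroup $P_t^J$. Since $|\nabla W|\to\infty$ and $\Delta W$ is bounded, $H^1(\Pi)$ embeds compactly in $L^2(\Pi)$.

### 2.2. Convergence Speed

Let $\|P_t^J\|$ be the operator norm on mean-zero functions. Its square is the best constant in

$$\chi^2(\mu_t\|\Pi)\le\|P_t^J\|^2\chi^2(\mu_0\|\Pi),$$

where $\mu_t$ is the law of $X_t$. We define the *relaxation time* by

$$\tau(J)=\int_0^\infty\|P_t^J\|\,dt.$$

Without coupling, $\tau(0)=1/m_0$, where $m_0=\inf\mathcal E(f)/\operatorname{Var}_\Pi f$ is the Poincaré constant of LD.

### 2.3. The Energy Poincaré Constant

Let $\mathcal R_N$ be the set of $f\in H^1(\Pi)$ such that $\nabla f$ and $\nabla W$ are linearly dependent almost everywhere. Away from the critical points of $W$, such an $f$ is locally a function of $W$. It may take different values on different components of a level set. Define

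$$\Lambda_N=\inf\Big\{\frac{\mathcal E(f)}{\operatorname{Var}_\Pi f}:\ f\in\mathcal R_N\text{ non-constant}\Big\}.$$

Taking $f=W$ gives

$$m_0\le\Lambda_N\le\Lambda_\infty:=\frac{\mathbb E_\pi|\nabla U|^2}{\beta\operatorname{Var}_\pi U}=\frac{\mathbb E_\pi[\Delta U]}{\operatorname{Var}_\pi(\beta U)}. \tag{3}$$

For $\beta=1$, $\Lambda_\infty$ is the Fisher information $\mathbb E_\pi|\nabla\log\pi|^2$ divided by the varentropy $\operatorname{Var}_\pi(\log\pi)$.

## 3. Theoretical Analysis of Optimal Skew Acceleration

### 3.1. A Limit for All Skew Matrices

The following bound is elementary.

**Theorem 1.** *Under Assumption 1, every skew matrix $J$ satisfies*

$$\tau(J)\ge\max\Big\{\frac1{\Lambda_N},\ \frac1{(1+\|J\|^2)m_0}\Big\}.$$

The proof is in Appendix A. The rest of this section shows that the first term is exact.

### 3.2. Choosing $J$

Let $d\ge3$ and $\ell=d-2$. Write $x=(\xi,z)$ with $\xi\in\mathbb R^2$ and $z\in\mathbb R^\ell$. Order the coordinates of the ensemble as $(\xi^{(1)},\xi^{(2)},\mathbf z)$, where

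$$\mathbf z=(z^{(1)},z^{(2)},x^{(3)},\dots,x^{(N)})\in\mathbb R^n,\qquad n=Nd-4.$$

Let $S_n$ be the $n\times n$ matrix with $(S_nv)_j=v_{j-1}-v_{j+1}$, where $v_0=v_{n+1}=0$. It is skew, and it is invertible when $n$ is even. We use multiples of

$$J_\varepsilon=\operatorname{diag}\big(\varepsilon^{-1}S_2,\ \varepsilon^{-1}S_2,\ S_n\big). \tag{4}$$

So two chains rotate quickly, each in one coordinate plane, and all other coordinates are linked along a path. Multiplication by $J_\varepsilon$ costs $O(Nd)$ operations.

### 3.3. Non-Degenerate Potentials and the Main Theorem

Call $x=(\xi,z)$ *regular* if the component through $\xi$ of the level set of $U(\cdot,z)$ contains no critical point of $U(\cdot,z)$. This component is then a periodic orbit of $\dot\xi=-S_2\nabla_\xi U$.

Near such an orbit there are smooth coordinates $(E,z,\theta)$, with $E=U$ and $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$. In them the planar flow is $\dot\theta=\omega(E,z)>0$. Write $g(E,z,\theta)\in\mathbb R^\ell$ for the function $\nabla_zU$ expressed in these coordinates. Let $\bar g$ be its average over $\theta$ and $\hat g(k)$ its Fourier coefficients. For two regular points, define the curve

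$$\Gamma(s)=\big(\bar g(E_1+s,z^{(1)}),\ \bar g(E_2-s,z^{(2)})\big)\in\mathbb R^{2\ell},$$

where each entry is computed in the coordinates of its own point.

**Assumption 2.** *(Non-degeneracy) Almost every point is regular, and the following hold at almost every point or pair of points.*

- *(a) $\partial_E\omega\ne0$.*
- *(b) $\hat g_1(k)\ne0$ and $\hat g_\ell(k)\neq0$ for all $k\ge1$.*
- *(c) $\Gamma'(0),\dots,\Gamma^{(2\ell)}(0)$ are linearly independent, and $\Gamma'(0)\cdot S_{2\ell}\Gamma(0)\ne0$.*
- *(d) $\partial_1\nabla U,\ \partial_1^2\nabla U,\dots,\partial_1^d\nabla U$ are linearly independent.*

The assumption involves neither $N$ nor $\beta$.

**Theorem 2.** *Let $d\ge3$ and $N\ge2$, with $Nd$ even. Under Assumptions 1 and 2, for every $\beta>0$,*

$$\inf_J\tau(J)=\frac1{\Lambda_N}.$$

*More precisely, let $0<\delta<\Lambda_N$. For all sufficiently small $\varepsilon$ and all $\alpha\ge\alpha_0(\varepsilon,\delta)$, S-PLD with $J=\alpha J_\varepsilon$ satisfies*

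$$\chi^2(\mu_t\|\Pi)\le(1+\delta)\,e^{-2(\Lambda_N-\delta)t}\,\chi^2(\mu_0\|\Pi) \tag{5}$$

*for all $t\ge0$ and all $\mu_0$.*

The proof is in Appendices B and C. The factor $1+\delta$ is needed, because the initial rate of decay does not depend on $J$. The proof of Theorem 1 shows that the optimal worst-case integrated autocorrelation time is also $1/\Lambda_N$.

Assumption 2 is typical in the following sense. Let $V_1,V_2,\dots$ enumerate the functions $x^ae^{-x\cdot x}$, $a\in\mathbb N^d$. Choose any $\sigma_j>0$ with $\sum_j\sigma_j\sup_{|\operatorname{Im}x|\le1}|V_j|<\infty$.

**Theorem 3.** *Let $d\ge3$, and let $U_0$ be real analytic and satisfy Assumption 1. Let $t_j$ be independent and uniform on $[-1,1]$. With probability one, $U=U_0+\sum_j\sigma_jt_jV_j$, shifted by a constant, satisfies Assumptions 1 and 2.*

The proof is in Appendix D.

**Remark 1.** Some non-degeneracy is necessary. For a Gaussian target, the computation in Appendix E.1 gives $\Lambda_N=2\operatorname{Tr}H/d$, whereas no spectral gap exceeds $\operatorname{Tr}H/d$ [5]. Gaussian targets are therefore exceptional: they reach only half of the limit.

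### 3.4. Why the Construction Works

For small $\varepsilon$, the flow of $A_{J_\varepsilon}$ has two fast angles. Their frequencies drift as the other coordinates move, and their ratio passes through rational values. At each passage the two chains exchange an energy of order $\sqrt\varepsilon$, which depends on their phases.

The frequencies depend on the energies, so any dependence on the phases is soon sheared into a large gradient. A conserved quantity with bounded Dirichlet energy must therefore be insensitive to the exchange. It is then conserved by a whole family of averaged flows, one for each division of the energy between the two chains. Only local functions of the total energy have this property.

The argument follows a trajectory through a single resonance, so it needs no control of the long-time dynamics.

## 4. The Number of Chains

By Theorem 2, the benefit of additional chains is described by $\Lambda_N$. In this section $d\ge3$, Assumption 1 holds, and all critical points of $U$ are non-degenerate.

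**Theorem 4.** *For every $\beta>0$, $\Lambda_N\to\Lambda_\infty$ as $N\to\infty$.*

Suppose now that the global minimizer $x_*$ is unique. We say that $U$ has a *well of depth $D$* if, for some local minimizer $x_\circ$, the component of $\{U<U(x_\circ)+D\}$ containing $x_\circ$ does not contain $x_*$.

**Theorem 5.**

*(i) There is a constant $C$, depending only on $U$, such that*

$$\sup_{N\ge C\beta}\Big|\Lambda_N-\frac{2\operatorname{Tr}\nabla^2U(x_*)}d\Big|\longrightarrow0\qquad(\beta\to\infty).$$

*(ii) If $U$ has a well of depth $D$, then for every $\delta>0$ there is $c>0$ such that $\Lambda_N\le e^{-\beta(D-\delta)}$ for all large $\beta$ and all $N\le c\beta$.*

The proofs are in Appendix E. The threshold reflects the thermal energy of the ensemble, which is about $Nd/(2\beta)$. The skew drift can use this energy to carry one chain over a barrier when there is enough of it.

By the second term of Theorem 1, removing a barrier also requires $\|J\|$ to be exponentially large in $\beta$, whichever matrix is used.

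## 5. Related Work

### 5.1. Relation to Non-Reversible and Ensemble Methods

The Gaussian optimum is due to [1,5]. The description of the large-drift limit by $H^1$ eigenfunctions is due to [6,7]. Lemma B1 is a version of it with a sharp prefactor, proved by a Plancherel argument in the spirit of [10]. These works do not determine the eigenfunctions for a constant matrix and a general potential.

Conservation of energy as an obstacle to acceleration was observed in [8,11]. The limiting diffusion across energy levels was studied in [8]. That description needs the fast motion to be ergodic on the components of level sets, which is automatic only in the plane.

With general position-dependent drifts, the rate can be made arbitrarily large [12,13]. With a fixed constant matrix at low temperature, only the Eyring–Kramers prefactor improves [14,15]. The choice of $J$ after discretization is studied in [3,16].

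S-PLD was introduced in [4], and [3] proposed Kronecker products to reduce its memory cost. Theorem 2 shows that, for non-degenerate targets in continuous time, dense or Hessian-based matrices cannot improve on the infimum over the sparse family (4).

### 5.2. Relation to Hamiltonian Averaging

The pendulum approximation near a resonance and the scattering of size $\sqrt\varepsilon$ are classical, from work of Arnold, Neishtadt and others [17,18]. Using a dense set of resonances to exclude conserved quantities goes back to Poincaré, who assumed analytic dependence on the perturbation parameter [17].

Here the functions depend arbitrarily on $\varepsilon$, are bounded only in $H^1$, and may concentrate their gradients near the resonances. Lemmas C1 and C2 supply the estimate needed in this setting.

## 6. Conclusions

For non-degenerate targets, conservation of total energy is the only obstacle to skew acceleration of parallel chains. This gives the optimal relaxation time, a sparse family of matrices approaching it, and the order of the number of chains needed to remove barriers.

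The proof gives no effective values of $\varepsilon$ and $\alpha$, and these values depend on the target. Assumption 2 is established for random perturbations, not for particular models. The cases $N=1$, $d\le2$ and $Nd$ odd are not covered.

## Appendix A. Proof of Theorem 1

Let $f\in H^1(\Pi)$ be real with mean zero and norm one. Put $u=\int_0^\infty P^J_tf\,dt$. Then $-\mathcal L_Ju=f$, and

$$\mathcal E(u)=\langle f,u\rangle=\int_0^\infty\langle f,P^J_tf\rangle\,dt\le\tau(J).$$

By (2),

$$1=\langle-\mathcal L_Ju,f\rangle=\beta^{-1}\int\nabla u\cdot(I+J)\nabla f\,d\Pi.$$

The Cauchy–Schwarz inequality gives $1\le(1+\|J\|^2)\tau(J)\mathcal E(f)$.

If $f\in\mathcal R_N$, then $A_Jf=0$, so the term containing $J$ vanishes and $1\le\tau(J)\mathcal E(f)$. Minimizing over $f$ in each case proves the theorem. □

## Appendix B. Reduction of Theorem 2 to Eigenfunctions

Allowing complex functions, define

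$$\lambda(J)=\inf\Big\{\mathcal E(f):\ \|f\|=1,\ \int f\,d\Pi=0,\ A_Jf=\mathrm i\mu f\text{ for some }\mu\in\mathbb R\Big\}.$$

Clearly $\lambda(J)\le\Lambda_N$.

**Lemma B1.** *For every $J$ and $t>0$, $\limsup_{\alpha\to\infty}\|P_t^{\alpha J}\|\le e^{-\lambda(J)t}$.*

**Proof.** Write $\lambda=\lambda(J)$ and fix $\delta>0$. We claim that, for large $\alpha$,

$$\mathcal E(f)+\delta\|(\mathcal L_{\alpha J}-\mathrm i\mu)f\|^2\ge(\lambda-\delta)\|f\|^2 \tag{B1}$$

for all real $\mu$ and all mean-zero $f$ in the domain.

Otherwise there are unit vectors $f_j$ violating (B1), with parameters $\mu_j$ and $\alpha_j\to\infty$. They are bounded in $H^1$, and $(A_J-\mathrm i\mu_j/\alpha_j)f_j\to0$ in the dual of $H^1$. Pairing with $f_j$ and using (2) shows that $\mu_j/\alpha_j$ is bounded. By compactness, a subsequence converges to a mean-zero unit eigenfunction of $A_J$ with $\mathcal E\le\lambda-\delta$. This is a contradiction.

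Let $\chi\in C_c^\infty(0,\infty)$ be real, and put $r(t)=\|P_t^{\alpha J}f\|^2$. Apply (B1) to the Fourier transform in time of $\chi(t)P_t^{\alpha J}f$. Since $\mathcal E(P_t^{\alpha J}f)=-r'(t)/2$, Plancherel's theorem gives

$$\int\big(\chi\chi'+\delta\chi'^2-(\lambda-\delta)\chi^2\big)r\,dt\ge0.$$

Take any $\alpha_j\to\infty$ and mean-zero unit vectors $f_j$. The corresponding $r_j$ are non-increasing with values in $[0,1]$, so a subsequence converges pointwise to some $r$. The limit satisfies $\int(\chi\chi'-\lambda\chi^2)r\,dt\ge0$ for every $\chi$. Hence $r'\le-2\lambda r$ as distributions, and $r(t)\le e^{-2\lambda t}$. □

The main step is the following statement, proved in Appendix C.

**Proposition B2.** *Under the hypotheses of Theorem 2, let $\varepsilon\to0$ along a sequence. Let $f_\varepsilon$ be unit eigenfunctions of $A_{J_\varepsilon}$ that converge weakly in $H^1(\Pi)$ to $f$. Then $f\in\mathcal R_N$.*

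**Proof of Theorem 2.** Apply the proposition to subsequences of near-minimizers for $\lambda(J_\varepsilon)$. Compactness and lower semicontinuity of $\mathcal E$ give $\lambda(J_\varepsilon)\to\Lambda_N$.

Take $\varepsilon$ with $\lambda(J_\varepsilon)>\Lambda_N-\delta$, and $t_0>0$ with $e^{2\Lambda_Nt_0}\le1+\delta$. By Lemma B1, $\|P_{t_0}^{\alpha J_\varepsilon}\|\le e^{-(\Lambda_N-\delta)t_0}$ for large $\alpha$. The semigroup property then gives

$$\|P_t^{\alpha J_\varepsilon}\|\le e^{-(\Lambda_N-\delta)(t-t_0)}\qquad(t\ge0).$$

This proves (5). Together with Theorem 1, it gives $\inf_J\tau(J)=1/\Lambda_N$. □

## Appendix C. Proof of Proposition B2

Write $A_\varepsilon=A_{J_\varepsilon}$ and $A_\varepsilon f_\varepsilon=\mathrm i\mu_\varepsilon f_\varepsilon$. By compactness, $f_\varepsilon\to f$ in $L^2$, so $\|f\|=1$.

### C.1. Local Coordinates

Where $x^{(1)}$ and $x^{(2)}$ are regular, use the coordinates $y=(E_1,E_2,\mathbf z)$ and $\theta=(\theta_1,\theta_2)\in\mathbb T^2$. Then

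$$A_\varepsilon=\big(\varepsilon^{-1}\omega(y)+a(y,\theta)\big)\cdot\partial_\theta+b(y,\theta)\cdot\partial_y. \tag{C1}$$

Here $\omega=(\omega_1,\omega_2)$, and $a,b$ are smooth and independent of $\varepsilon$.

Let $G$ be the gradient of $W$ with respect to $\mathbf z$ in the original coordinates, and set $G_0=G_{n+1}=0$. Then $\dot{\mathbf z}_j=G_{j+1}-G_{j-1}$. Telescoping gives

$$\dot E_1=G_\ell G_{\ell+1},\qquad \dot E_2=G_{2\ell}G_{2\ell+1}-G_\ell G_{\ell+1}.$$

Put $Z=\partial_{E_1}-\partial_{E_2}$. The only term of $b$ that depends on both angles is

$$g_\ell(E_1,z^{(1)},\theta_1)\;g_1(E_2,z^{(2)},\theta_2)\;Z. \tag{C2}$$

Bars denote averages over $\theta$. Put $\kappa=\log(\omega_1/\omega_2)$. We check that $\bar b\kappa\ne0$ almost everywhere.

Let $\mathcal A(E,z)$ be the area enclosed by a planar orbit, signed so that it increases with $E$. Then $\partial_E\mathcal A=2\pi/\omega$ and $\nabla_z\mathcal A=-2\pi\bar g/\omega$. Equating mixed derivatives gives

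$$\nabla_z\log\omega+\bar g\,\partial_E\log\omega=\partial_E\bar g.$$

In each product in $\dot E_i$, the two factors belong to different chains. Along $\bar b$ we therefore have $\dot E_i=\bar g\cdot\dot z^{(i)}$. It follows that

$$\bar b\kappa=-\Gamma'(0)\cdot S_{2\ell}\Gamma(0)+\Gamma'_{2\ell}(0)\,\partial_1U(x^{(3)}),$$

without the last term if $N=2$. By (d), the level sets of $\partial_1U$ are null. So (c) gives $\bar b\kappa\neq0$ almost everywhere.

Almost every point thus lies in a relatively compact chart $\mathcal O\times\mathbb T^2$ on whose closure (a), (c), (d) and $\bar b\kappa\neq0$ all hold. We work in such charts. By (a), the Jacobian $\nabla\omega$ has rank two.

### C.2. The Averaged Equation

We first show that $\mu_\varepsilon$ is bounded. Choose a chart and a non-negative $\chi\in C_c^\infty(\mathcal O)$ with $\int\chi|f|^2d\Pi>0$. Let

$$Y=\sum_{i=1}^2\frac{\omega_i}{\partial_{E_i}\omega_i}\,\partial_{E_i}.$$

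Then $Y\omega=\omega$, so $[Y,A_\varepsilon]-A_\varepsilon$ is a smooth vector field independent of $\varepsilon$. Antisymmetry and the eigenvalue equation give

$$\langle[Y,A_\varepsilon]f_\varepsilon,\chi f_\varepsilon\rangle=\mathrm i\mu_\varepsilon\langle Yf_\varepsilon,\chi f_\varepsilon\rangle+\langle Yf_\varepsilon,A_\varepsilon(\chi f_\varepsilon)\rangle=\langle Yf_\varepsilon,(A_\varepsilon\chi)f_\varepsilon\rangle.$$

The first equality holds with a smooth test function in place of $\chi f_\varepsilon$, and extends by density in $H^1$. The right side is bounded, because $\chi$ does not depend on $\theta$. The left side is $\mathrm i\mu_\varepsilon\int\chi|f_\varepsilon|^2d\Pi+O(1)$. So $\mu_\varepsilon$ is bounded, and we may assume $\mu_\varepsilon\to\mu$.

Now work in any chart. Multiplying the eigenvalue equation by $\varepsilon$ and passing to the limit gives $\omega\cdot\partial_\theta f=0$. The frequency ratio is irrational for almost every $y$, so $f=\phi(y)$.

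Averaging the eigenvalue equation over $\theta$ removes its term of order $\varepsilon^{-1}$. In the weak limit,

$$\bar b\phi=\mathrm i\mu\phi. \tag{C3}$$

Since $\bar b$ is transverse to the level sets of $\kappa$, flow-box coordinates and (C3) show that the trace of $\phi$ on each level set is in $H^1_{\rm loc}$.

### C.3. A Differential Inequality

**Lemma C1.** *Let $\Omega$ be a real matrix with two rows and with both singular values in $[1/K,K]$. Let $Z$ be a real vector with $|Z|\le2$. There are $\eta_0\in(0,1)$ and $C_0$, depending only on $K$, with the following property.*

*Let $0<\eta\le\eta_0$ and $L\ge\eta^{-2}$. Let $p,Q$ be complex $C^1$ vector functions on $[-L,L]$, and let $w$ be continuous. Suppose that*

$$|p'+\Omega^\top Q|\le\eta|Q|+\frac{|p|}L,\qquad |Q'+(Z\cdot p)w|\le\frac{\eta|Q|}L+\frac{|p|}{L^2}, \tag{C4}$$

*and*

$$\Big|\int_s^Lw\Big|,\ \Big|\int_{-L}^{-s}w\Big|\le\frac\eta{1+s}\qquad(0\le s\le L). \tag{C5}$$

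*Then*

$$\Big(\Big|\int_{-L}^Lw\Big|-C_0\eta^2\Big)|Z\cdot p(0)|\le\frac{C_0}L\|p\|_{L^2(-L,L)}.$$

**Proof.** Norms below are in $L^2(0,L)$. Put

$$\zeta=Z\cdot p,\quad r(s)=\int_s^Lw,\quad \tilde Q=Q-r\zeta,\quad P=\|p\|/L,\quad R=\eta|\zeta(0)|+\eta\|Q\|+P.$$

By (C4), $\|\zeta'\|\le C(\|Q\|+P)$. Since $\tilde Q'=Q'+\zeta w-r\zeta'$, we get

$$\|(1+s)\tilde Q'\|\le C(\eta\|Q\|+P). \tag{C6}$$

Hardy's inequalities state that

$$\|(\zeta-\zeta(0))/s\|\le2\|\zeta'\|,\qquad \|\tilde Q-\tilde Q(L)\|\le2\|s\tilde Q'\|.$$

The first, with (C5), gives $\|r\zeta\|\le CR$. As $\tilde Q(L)=Q(L)$, the second then gives $\|Q-Q(L)\|\le CR$.

Integrate $p'+\Omega^\top Q$ against $\sin(\pi s/L)$, moving the derivative off $p$. By (C4),

$$\Big|\Omega^\top\int_0^L\sin(\pi s/L)\,Q\,ds\Big|\le C\sqrt L\,R.$$

Since $|\Omega^\top v|\ge|v|/K$, it follows that $\sqrt L\,|Q(L)|\le CR$. Hence $\|Q\|\le CR$. For small $\eta_0$ we can absorb the term $\eta\|Q\|$, and obtain

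$$\|Q\|+R\le C(\eta|\zeta(0)|+P).$$

Now use $L^{-1/2}\le\eta$, the Cauchy–Schwarz inequality and (C6):

$$\Big|Q(0)-\zeta(0)\int_0^Lw\Big|\le|Q(L)|+\int_0^L|\tilde Q'|\le C\big(\eta^2|\zeta(0)|+P\big).$$

The same argument applies to $(p(-s),-Q(-s),w(-s))$. It bounds $|Q(0)+\zeta(0)\int_{-L}^0w|$ in the same way. Subtracting the two vectors proves the lemma. □

### C.4. Passage through One Resonance

The vector field $T=(\bar b\kappa)Z-(Z\kappa)\bar b$ is tangent to the level sets of $\kappa$.

**Lemma C2.** *For each chart there is $k_0$ with the following property. Let $k=(k_1,-k_2)$, where $k_1,k_2$ are coprime positive integers and $|k|\ge k_0$. Then the trace of $\phi$ on $\Sigma=\{y\in\mathcal O:k\cdot\omega(y)=0\}$ satisfies*

$$T\phi+\mathrm i\mu(Z\kappa)\phi=0. \tag{C7}$$

**Proof.** In this proof $c,C$ depend only on the chart. Constants in $O(\cdot)$ may also depend on $k$. Put

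$$\nu=k\cdot\omega,\qquad\vartheta=k\cdot\theta,\qquad F=\bar b\nu,\qquad\gamma=Z\nu.$$

On $\Sigma$ we have $d\nu=k_1\omega_1\,d\kappa$. Replacing $k$ by $-k$ if necessary, we get $c|k|\le F\le C|k|$ and $|\gamma|\le C|k|$ on $\Sigma$.

By (C2), the Fourier modes of $b$ in $\mathbb Zk\setminus\{0\}$ sum to $\rho(y,\vartheta)Z$, where $\rho$ is real and has mean zero in $\vartheta$. Since $b$ is smooth, $\|\rho(y,\cdot)\|_{H^4(\mathbb T)}$ decays faster than any power of $|k|$, uniformly in $y$. For large $k_0$ we thus have $F\ge4$ and $|\gamma\rho|\le F/4$ on $\Sigma$.

By (a), $\Sigma$ can be solved locally for either $E_1$ or $E_2$. So (b) implies that $\rho(y,\cdot)\not\equiv0$ for almost every $y\in\Sigma$. The trace of $\phi$ is in $H^1_{\rm loc}$, so it suffices to prove (C7) near a point $y_0\in\Sigma$ where $\rho_0=\rho(y_0,\cdot)\not\equiv0$.

*Step 1: removal of the non-resonant terms.* Near $y_0$, write

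$$\omega\cdot\partial_\theta=\mathcal D+\nu|k|^{-2}k\cdot\partial_\theta,\qquad \mathcal D=c_1(y)\,k^\perp\cdot\partial_\theta,$$

where $k^\perp=(k_2,k_1)$ and $c_1\ne0$. The operator $\mathcal D$ is invertible on smooth functions with no Fourier modes in $\mathbb Zk$. The function $\tilde b=b-\bar b-\rho Z$ has no such modes. Set

$$\mathcal K=|k|^{-2}(k\cdot\partial_\theta)\mathcal D^{-1},\qquad h=-\mathcal D^{-1}\sum_{j=0}^5(-\nu\mathcal K)^j\tilde b.$$

Then $\omega\cdot\partial_\theta h=-\tilde b+\nu^6\mathcal K^6\tilde b$. Use $y+\varepsilon h(y,\theta)$ as the new slow variable, and call it $y$ again. The flow becomes

$$\dot\theta=\varepsilon^{-1}\omega(y)+a_\varepsilon(y,\theta),\qquad \dot y=\bar b(y)+\rho(y,\vartheta)Z+\nu^6R_1+\varepsilon R_2. \tag{C8}$$

Here $a_\varepsilon,R_1,R_2$ are smooth in $(y,\theta,\varepsilon)$, including at $\varepsilon=0$. From now on $Z$ is the constant vector field $\partial_{E_1}-\partial_{E_2}$ of the new coordinates.

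The change of variables tends to the identity in $C^\infty$. So $f_\varepsilon$ still converges weakly in $H^1_{\rm loc}$ to $\phi$.

*Step 2: the gradient along a trajectory.* Start on $\Sigma\times\mathbb T^2$ with $y$ near $y_0$, and follow the flow for $|t|\le\varepsilon^{1/6}$. On this segment,

$$\nu^6=O(\varepsilon),\qquad \dot\nu=F+\gamma\rho+O(\varepsilon)\ge1.$$

These segments therefore form a flow box. In flow-box coordinates, $f_\varepsilon$ is $e^{\mathrm i\mu_\varepsilon t}$ times an $H^1$ function on the section. Hence, along almost every segment,

$$(p,q)=e^{-\mathrm i\mu_\varepsilon t}(\nabla_yf_\varepsilon,\nabla_\theta f_\varepsilon)$$

is defined at all times and solves the adjoint of the linearization of (C8):

$$\dot p=-\varepsilon^{-1}(\nabla\omega)^\top q+O(|p|+|q|),\qquad \dot q=-k\,\partial_\vartheta\rho\,(Z\cdot p)+O(|q|+\varepsilon|p|).$$

Rescale by

$$s=t/\sqrt\varepsilon,\quad L=\varepsilon^{-1/3},\quad Q=q/\sqrt\varepsilon,\quad w=k\,\partial_\vartheta\rho,\quad\Omega=\nabla\omega(y(0)).$$

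With primes denoting $d/ds$, the equations become

$$|p'+\Omega^\top Q|=O(\varepsilon^{1/6})\Big(|Q|+\frac{|p|}L\Big),\qquad |Q'+(Z\cdot p)w|=O(\varepsilon^{1/6})\Big(\frac{|Q|}L+\frac{|p|}{L^2}\Big).$$

Thus (C4) holds for any fixed $\eta>0$ once $\varepsilon$ is small.

*Step 3: the oscillatory integral.* Let $v=\nu/\sqrt\varepsilon$. Then

$$v(0)=0,\qquad v'=F+\gamma\rho+O(\varepsilon)\ge1,\qquad\vartheta'=v+O(\sqrt\varepsilon),\qquad y'=O(\sqrt\varepsilon).$$

In particular, $v\,\partial_\vartheta\rho=d\rho/ds+O(\sqrt\varepsilon)$. For $1\le s\le L$, integration by parts gives

$$\Big|\int_s^L\partial_\vartheta\rho\Big|\le\frac{2\sup|\rho|}{v(s)}+O(\sqrt\varepsilon)\int_s^L\frac1v\le\frac{2\sup|\rho|+O(\varepsilon^{1/6})}s.$$

On $[0,1]$ we bound the integrand by its supremum. Negative times are treated in the same way. So (C5) holds with

$$\eta=20|k|\,\|\rho_0\|_{C^1},$$

provided that $\varepsilon$ is small and $y(0)$ is close to $y_0$.

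Let $\varepsilon\to0$ and $(y(0),\vartheta(0))\to(y_0,\vartheta_0)$. Then $\vartheta$ converges locally uniformly to the solution of

$$\vartheta''=F_0+\gamma_0\rho_0(\vartheta),\qquad\vartheta(0)=\vartheta_0,\qquad\vartheta'(0)=0,$$

where $F_0=F(y_0)$ and $\gamma_0=\gamma(y_0)$. By the tail bound (C5),

$$\int_{-L}^Lw\longrightarrow k\,\mathcal H(\vartheta_0),\qquad \mathcal H(\vartheta_0)=\int_{-\infty}^\infty\rho_0'(\vartheta(s))\,ds.$$

To bound $\mathcal H$ from below, define a diffeomorphism $u$ of $\mathbb T$ by $du/d\vartheta=1+\gamma_0\rho_0/F_0\ge1/2$. Write $\rho_0=\varrho\circ u$ and $u_0=u(\vartheta_0)$. The limiting equation gives $\vartheta'^2=2F_0(u-u_0)$, so

$$\mathcal H(\vartheta_0)=\sqrt{2/F_0}\int_0^\infty\varrho'(u_0+u)\,u^{-1/2}\,du.$$

This operator multiplies the $j$th Fourier coefficient of $\varrho$ by a number of modulus $\sqrt{2\pi|j|/F_0}$. Parseval's identity gives a $\vartheta_0$ with

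$$|k|\,|\mathcal H(\vartheta_0)|\ge c\|\rho_0\|_{L^2}.$$

On the other hand, Sobolev embedding and interpolation give

$$\eta^2\le C|k|^2\|\rho_0\|_{H^2}^2\le C|k|^2\|\rho_0\|_{H^4}\|\rho_0\|_{L^2}.$$

For large $k_0$, independently of $y_0$, we therefore have $\eta\le\eta_0$ and $4C_0\eta^2\le|k||\mathcal H(\vartheta_0)|$.

Consequently, there are a neighborhood $\Sigma_0\subset\Sigma$ of $y_0$ and an arc $\mathcal I$ around $\vartheta_0$ such that $|\int_{-L}^Lw|\ge2C_0\eta^2$ for small $\varepsilon$ and all starting points in

$$\mathcal S=\Sigma_0\times\{\theta:k\cdot\theta\in\mathcal I\}.$$

Since $L^{-2}\varepsilon^{-1/2}=\varepsilon^{1/6}$, Lemma C1 gives, at almost every point of $\mathcal S$,

$$|Zf_\varepsilon|^2\le C'\varepsilon^{1/6}\int_{|t|\le\varepsilon^{1/6}}|p|^2\,dt,$$

with $C'$ independent of $\varepsilon$.

Integrate this bound over $\mathcal S$. The flow preserves $\Pi$ and $\dot\nu\ge1$, so the flow-box map is injective with Jacobian bounded below uniformly in $\varepsilon$. The $H^1$ bound on $f_\varepsilon$ yields

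$$\|Zf_\varepsilon\|_{L^2(\mathcal S)}\longrightarrow0. \tag{C9}$$

*Step 4: passage to the limit.* The field $T_\varepsilon=(A_\varepsilon\nu)Z-\gamma A_\varepsilon$ is tangent to $\Sigma\times\mathbb T^2$. On this section, (C8) gives

$$T_\varepsilon=FZ-\gamma\bar b-\gamma(\varepsilon^{-1}\omega+a_\varepsilon)\cdot\partial_\theta+O(\varepsilon),$$

where the remainder is tangent to the section and is $O(\varepsilon)$ in $C^1$. Also,

$$T_\varepsilon f_\varepsilon=(A_\varepsilon\nu)Zf_\varepsilon-\mathrm i\mu_\varepsilon\gamma f_\varepsilon.$$

Test this identity against $\chi(y)\chi_1(k\cdot\theta)$, where $\chi\in C_c^\infty(\Sigma_0)$, $\chi_1\in C_c^\infty(\mathcal I)$ and $\int\chi_1\ne0$. Integrate by parts along the section.

The term of order $\varepsilon^{-1}$ vanishes, because $k\cdot\omega=0$ on $\Sigma$. The traces of $f_\varepsilon$ converge in $L^2_{\rm loc}$ to the trace of $\phi$, which does not depend on $\theta$. So the term containing $a_\varepsilon$ tends to zero. Using (C9), we obtain

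$$(FZ-\gamma\bar b)\phi=-\mathrm i\mu\gamma\phi\qquad\text{on }\Sigma_0.$$

On $\Sigma$, $d\nu$ is a non-zero multiple of $d\kappa$, so this is (C7). □

### C.5. Conclusion of the Proof

The levels $\kappa=\log(k_2/k_1)$ covered by Lemma C2 are dense. The trace of the $H^1$ function $\phi$ depends continuously on the level, in $L^2_{\rm loc}$. Hence (C7) holds as a distribution on every level, and therefore in $\mathcal O$. Combining it with (C3) gives $(\bar b\kappa)Z\phi=0$, that is,

$$Z\phi=0.$$

Use $(W,\mathbf z,E_1)$ as local coordinates. In them $Z=\partial_{E_1}$, so $\phi=\psi(W,\mathbf z)$. Put $\mathbf v=S_n\nabla_{\mathbf z}\psi$. Since $\bar bW=0$, Equation (C3) reads

$$\bar G\cdot\mathbf v=\mathrm i\mu\psi. \tag{C10}$$

As $E_1$ varies, only the first $2\ell$ entries of $\bar G$ change, and they trace the curve $\Gamma$. Differentiate (C10) repeatedly in $E_1$. By (c), $\mathbf v_1=\dots=\mathbf v_{2\ell}=0$.

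We continue by induction on the chains. Suppose that $\mathbf v_1=\dots=\mathbf v_j=0$, where $j+1$ is the index of the first coordinate of chain $i\ge3$. Then

$$(\partial_{j+1}-\partial_{j-1})\psi=-\mathbf v_j=0.$$

So $\psi$ and $\mathbf v$ are constant in the direction $e_{j+1}-e_{j-1}$. Among the entries of $\bar G$ with index above $j$, only $\nabla U(x^{(i)})$ changes in this direction. Repeated differentiation of (C10), together with (d), shows that the next $d$ entries of $\mathbf v$ vanish.

Thus $\mathbf v=0$. Since $n$ is even, $\nabla_{\mathbf z}\psi=0$. Near almost every point $f$ is a function of $W$, and so $f\in\mathcal R_N$. □

## Appendix D. Proof of Theorem 3

By Cauchy's estimates, the perturbation is analytic and has bounded derivatives. So Assumption 1 holds.

For each $z$, the critical set of the non-constant analytic function $U(\cdot,z)$ is null. Its critical values form a null set by Sard's theorem, and the preimage of a null set is null away from the critical set. Hence almost every point is regular.

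Conditions (a)–(d) form a countable list of conditions $\Theta(x^{(1)},x^{(2)};U)\ne0$, where we use $|\hat g_j(k)|^2$ for (b). Each $\Theta$ is defined when both points are regular, which is an open condition. It depends continuously on $U$ in $C^r$ near the two orbits, for some finite $r$. Along a finite-dimensional analytic family of potentials it is analytic.

Fix one $\Theta$ and two points with $z^{(1)}\ne z^{(2)}$. If both points are regular for $U$, an arbitrarily $C^r$-small smooth perturbation makes $\Theta\neq0$:

- For (a), add $t(U-E)^2$ near the orbit of energy $E$. This changes $\partial_E\omega$ by $2t\omega$.
- For (b) and (c), add $(z-z^{(i)})\cdot\Phi_i(\xi)$ near the $i$th orbit, with support avoiding the other plane. The potential on both planes is unchanged, and $g(\cdot,z^{(i)},\cdot)$ changes by the arbitrary function $\Phi_i$. So a given Fourier coefficient, or a finite jet of $\Gamma$, can be perturbed freely.
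- For (d), perturb the Taylor coefficients of $U$. The numbers $\partial_1^j\partial_aU$, $1\le j,a\le d$, are distinct partial derivatives.

Finite combinations of the $V_j$ are dense in $C^r$ on a ball. So there is a finite combination $h$ such that both points are regular for $U+th$, $0\le t\le1$, and $\Theta(U+h)\neq0$. By analyticity, some finite-order partial derivative of $\Theta$ in the variables $t_j$ is non-zero at $U$.

If $\Theta(U)=0$, choose such a derivative of minimal order. This gives a finitely supported multi-index $a$ and an index $j$ with

$$\partial^a\Theta=0,\qquad\partial_{t_j}\partial^a\Theta\ne0.$$

When the other parameters are fixed, these conditions hold for at most countably many $t_j$. There are countably many pairs $(a,j)$. So the event that both points are regular and $\Theta=0$ has probability zero. Fubini's theorem and a countable union over $\Theta$ complete the proof. □

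## Appendix E. Proofs of Theorems 4 and 5

### E.1. Level Sets

Put $r(x)=\min(|\nabla U(x)|^2,1)$ and $R(X)=\sum_ir(x^{(i)})$.

**Lemma E1.** *There is $R_0$, depending only on $U$, such that each $f\in\mathcal R_N$ equals a single function of $W$ almost everywhere on $\{R\ge R_0\}$.*

**Proof.** Off the critical set of $W$, $f$ has a continuous version. This version is constant along every path that stays in a level set and avoids critical points.

Choose $u_0$ so large that, for $u\ge u_0$, the set $\{U\le u\}$ is star-shaped and $x\cdot\nabla U>0$ on its boundary. Let $\sigma(u)$ be the point of energy $u$ on a fixed ray, and let $x_*$ be a global minimizer. Put $R_0=8Mu_0+1$. We join any $X$ with $R(X)\ge R_0$ to $(\sigma(W(X)),x_*,\dots,x_*)$ by such a path.

Set $v_i=\nabla U(x^{(i)})/\max(1,|\nabla U(x^{(i)})|^2)$. For $|s|\le1/(2M)$,

$$\frac d{ds}\sum_{i\ge2}U(x^{(i)}+sv_i)\ge\frac12\sum_{i\ge2}r(x^{(i)})\ge4Mu_0.$$

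So, by varying $s$, chains $2,\dots,N$ can supply or absorb any energy up to $2u_0$.

First move chain 1 to $\sigma(\max(U(x^{(1)}),2u_0))$, either within $\{U\le2u_0\}$ or along its own level set. Keep $W$ fixed by varying $s$.

Then move the other chains to $x_*$, one at a time. Each can follow a path on which its energy exceeds its starting value by at most $u_0$. Chain 1 compensates by sliding along $\sigma$, and its energy stays at least $u_0$. No critical point of $W$ is met in either stage. □

We also need two level-set integrals for one chain:

$$v(u)=\int_{\{U=u\}}|\nabla U|^{-1},\qquad s(u)=\int_{\{U=u\}}|\nabla U|=\int_{\{U<u\}}\Delta U.$$

They satisfy

$$v(u)\le Cu^{d/2-1},\qquad s(u)\ge cu^{d/2}\qquad(u>0). \tag{E1}$$

For bounded $u$, this follows from the Morse lemma and $d\ge3$, together with the continuity and positivity of $s$. For large $u$, the quantities $|x|$, $|\nabla U|$ and $x\cdot\nabla U/|\nabla U|$ are all comparable to $\sqrt u$. The divergence theorem then shows that the level set has area comparable to $u^{(d-1)/2}$, which gives (E1).

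If $x_*$ is unique, put $\bar\lambda=2\Delta U(x_*)/d$. As $u\to0$,

$$v(u)\sim c_*u^{d/2-1},\qquad s(u)\sim\bar\lambda c_*u^{d/2}. \tag{E2}$$

The Gamma$(d/2)$ law $\mathsf G$, with the Laguerre form $\int tF'(t)^2\,d\mathsf G$, has discrete spectrum and gap one [19]. For a Gaussian potential, (E2) is exact and the level sets are connected. Applied to $W$, this gives the value in Remark 1.

### E.2. Proof of Theorem 4

By (3), only the lower bound is needed. Let $f_N\in\mathcal R_N$ be real, with mean zero, norm one and $\mathcal E(f_N)\le\Lambda_N+1/N$.

Dissipativity and a bounded Hessian imply a logarithmic Sobolev inequality for $\pi$ [20]. It holds for $\pi^{\otimes N}$ with the same constant [19]. So the $f_N^2$ have bounded entropy and are uniformly integrable.

Put $T_N=(W-\mathbb EW)/\sqrt{N\operatorname{Var}_\pi U}$ and fix $0<\delta<1/2$. Let $\mathcal B_N$ be the event that the first $\lfloor(1-\delta)N\rfloor$ chains satisfy

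$$\sum_i|\nabla U(x^{(i)})|^2\ge(1-2\delta)N\,\mathbb E_\pi|\nabla U|^2,\qquad\sum_ir(x^{(i)})\ge R_0.$$

Then $\Pi(\mathcal B_N)\to1$. By Lemma E1, $f_N=F_N(T_N)$ on $\mathcal B_N$.

By (E1), $U$ has a bounded density under $\pi$. The local limit theorem [21] shows that the density of the contribution of the remaining chains to $T_N$ converges uniformly to that of $\mathcal N(0,\delta)$. These chains are independent of $\mathcal B_N$. By convolution and the central limit theorem, the density $p_N$ of $T_N$ restricted to $\mathcal B_N$ converges locally uniformly to the standard normal density. Moreover,

$$\mathcal E(f_N)\ge(1-2\delta)\Lambda_\infty\int F_N'^2p_N,\qquad\int F_N^2p_N\le1.$$

Every subsequence therefore has a further subsequence along which $F_N\to F$ locally uniformly and weakly in $H^1_{\rm loc}$. Uniform integrability shows that $F$ has Gaussian mean zero and variance one. The Gaussian Poincaré inequality gives $\liminf\Lambda_N\ge(1-2\delta)\Lambda_\infty$. Let $\delta\to0$. □

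### E.3. Proof of Theorem 5

By (E1) and (E2), the law of $\beta U$ under $\pi$ converges to $\mathsf G$ as $\beta\to\infty$, with all moments. Also $\sup_{\beta\ge1}\mathbb E_\pi e^{a\beta U}<\infty$ for each $a<1$. In particular $\Lambda_\infty\to\bar\lambda$, which gives the upper bound in (i).

*Functions of the energy of one chain.* Let $\mathcal E_1$ be the Dirichlet form of one chain. Let $\lambda_\beta$ be the infimum of $\mathcal E_1(h)/\operatorname{Var}_\pi h$ over functions $h=F(\beta U)$. We claim that

$$\liminf_{\beta\to\infty}\lambda_\beta\ge\bar\lambda. \tag{E3}$$

By the coarea formula, (E1) and (E2),

$$\int h^2d\pi=\int F^2v_\beta\,d\mathsf G,\qquad\mathcal E_1(h)=\int tF'^2s_\beta\,d\mathsf G.$$

Here $v_\beta\le C$ and $s_\beta\ge c$, while $v_\beta\to1$ and $s_\beta\to\bar\lambda$ locally uniformly.

Take functions $F_\beta$ with $\mathsf G$-mean zero and $\mathcal E_1=1$. They are bounded in the Laguerre form domain. Along a subsequence they converge to some $F$, weakly in that domain and strongly in $L^2(\mathsf G)$. Then

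$$\limsup\operatorname{Var}_\pi F_\beta(\beta U)\le\int F^2d\mathsf G\le\int tF'^2d\mathsf G\le1/\bar\lambda,$$

which proves (E3).

*The region where $R$ is small.* For large $\beta$ and real $h\in H^1(\pi)$,

$$\mathcal E_1(h)+\beta\int rh^2\,d\pi\ge c_2\int h^2\,d\pi, \tag{E4}$$

with $c_2>0$ independent of $\beta$. Indeed, $\beta r\ge c$ outside the balls $B$ of radius $\beta^{-1/2}$ around the finitely many critical points. On each doubled ball the density of $\pi$ varies by a bounded factor. So (E4) follows from the Euclidean inequality

$$\int_Bh^2\le C\int_{2B\setminus B}h^2+C\beta^{-1}\int_{2B}|\nabla h|^2.$$

Put $L=c_2N/(4\beta)$, and assume $L\ge R_0+1$. This is the condition $N\ge C\beta$. Let $\chi$ equal $0$ on $\{R\le L\}$, equal $1$ on $\{R\ge2L\}$, and be linear in $R$ between them. Since $|\nabla R|^2\le4M^2R$, we have $\beta^{-1}|\nabla\chi|^2\le C/N$.

Let $f\in\mathcal R_N$ be real with mean zero. Sum (E4) over the chains, and apply it to $(1-\chi)f$, which is supported in $\{\beta R\le c_2N/2\}$. This gives

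$$\|(1-\chi)f\|^2\le\frac CN\big(\mathcal E(f)+\|f\|^2\big). \tag{E5}$$

*Proof of (i).* Fix all chains except the $i$th, and let $\mathbb E_i$ and $\operatorname{Var}_i$ refer to that chain. If $\chi$ is not identically zero on this fiber, then $R\ge R_0$ on the whole fiber. By Lemma E1, $f$ is then a function of $U(x^{(i)})$ on it.

Also $\operatorname{Var}_i\chi\le\mathbb E_\pi r^2/L^2\le C/N^2$, because $r\le2MU$. Writing $\chi f=\chi(f-\mathbb E_if)+\chi\,\mathbb E_if$, we obtain on almost every fiber

$$\sqrt{\operatorname{Var}_i(\chi f)}\le\sqrt{\frac{\mathbb E_i|\nabla_if|^2}{\beta\lambda_\beta}}+\frac CN|\mathbb E_if|.$$

The Efron–Stein inequality, Minkowski's inequality and (E5) give

$$\|f\|\le\sqrt{\mathcal E(f)/\lambda_\beta}+CN^{-1/2}\big(\|f\|+\sqrt{\mathcal E(f)}\big).$$

Together with (E3), this proves (i).

*Proof of (ii).* Let $u_1=U(x_\circ)+D$, and let $\mathcal W$ be the component of $\{U<u_1\}$ containing $x_\circ$. Fix $0<\delta<D/4$. Choose a smooth $F$ that equals $1$ below $u_1-2\delta$ and $0$ above $u_1-\delta$. Put

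$$f(X)=\mathbf 1\{x^{(1)}\in\mathcal W\}\,F(W(X)).$$

Since $W\ge U(x^{(1)})$, this function is smooth and belongs to $\mathcal R_N$.

We have $|\nabla W|^2\le2MW$. Chernoff's bound with $a=(u_1-3\delta)/(u_1-2\delta)$ gives

$$\mathcal E(f)\le C_\delta\,\Pi(W\ge u_1-2\delta)\le C_\delta K_\delta^N e^{-\beta(u_1-3\delta)},$$

where $K_\delta=\sup_{\beta\ge1}\mathbb E_\pi e^{a\beta U}$.

If $N\le c\beta$ with $c$ small, Markov's inequality shows that $\sum_{i\ge2}U(x^{(i)})\le D-3\delta$ with probability at least $1/2$. Hence $\Pi(f=1)\ge c_\delta e^{-\beta(U(x_\circ)+\delta)}$. Also $\Pi(f=0)\ge1/2$ for large $\beta$.

Since $\operatorname{Var}_\Pi f\ge\Pi(f=0)\Pi(f=1)$, we get

$$\Lambda_N\le C'_\delta K_\delta^Ne^{-\beta(D-4\delta)}.$$

Decreasing $c$ and renaming $\delta$ proves (ii). □
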